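\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{Greedy Matchings without Clashes \\ in Vertex-Ordered Consistency Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eset}{\emptyset}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\seq}{\subseteq}

\begin{document}

\maketitle

\begin{abstract}
Consider the consistency graph of a class of at most $m$ binary concepts
over a finite domain. Let the concepts and the samples be linearly
ordered, with smaller samples coming first. The greedy matching in this
graph is known to be unique and to use only samples of size at most
$\lceil \log m \rceil$. As a teacher, however, it need not be
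collusion-free. We study the greedy rule that repairs this by skipping
every edge which would create a clash, and we show that both properties
are lost. In the worst case over all classes and orderings, the largest
sample assigned by the new rule has size
\[ \exp\left((\sqrt{2}+o(1))\sqrt{\ln m \cdot \ln\ln m}\right) \enspace . \]
The lower bound comes from a class of subspaces of a finite vector space,
equipped with suitable orderings and processed concept by concept. This
class can be taught without collusion using at most one example per
concept. If the same ordered graph is processed sample by sample, then no
assigned sample is larger than $\sqrt{\ln m}$. We also construct an
ordered consistency graph on which all runs of the new rule agree and
assign a sample of size at least $\exp((1-o(1))\sqrt{\ln m \cdot \ln\ln m})$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

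Let $C$ be a class of concepts $c:X \to \{0,1\}$. A \emph{sample} is a set
of labeled examples $(x,b) \in X \times \{0,1\}$. A concept $c$ is
\emph{consistent} with a sample $S$ if $c(x)=b$ for all $(x,b) \in S$.
Otherwise we say that $S$ \emph{excludes} $c$. Let $\cS$ be the family of
samples that are consistent with some concept in $C$. The
\emph{consistency graph} $G = (C,\cS,E)$ joins each concept to the samples
it is consistent with. We call $G$ \emph{vertex-ordered} if $C$ and $\cS$
carry linear orderings, read as preference relations, and smaller samples
are preferred over larger ones. A matching $M$ which saturates $C$ can be
viewed as a teacher who presents $M(c)$ in order to teach $c$. Its
\emph{cost} is $\max_{c \in C}|M(c)|$.

Simon~\cite{S2024}, building on Ferri et al.~\cite{FGHHT2024}, studies the
matchings that arise when a most preferred unmatched vertex, taken from
either side, is repeatedly joined to its most preferred free neighbor. He
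proves that the outcome is unique, that it is optimal for a suitable
ordering of $C$, and that its cost is at most $\lceil \log |C| \rceil$ for
\emph{every} ordering of $C$.\footnote{Simon derives the last bound from an
observation in~\cite{FGHHT2024}. Simon and Telle~\cite{ST2025} later
bounded the cost by the minimum of the VC-dimension and the recursive
teaching dimension of $C$.}

This greedy teacher may collude with the learner. The standard criterion
for avoiding collusion, due to Goldman and Mathias~\cite{GM1996}, asks that
the learner return $c$ on every superset of $M(c)$ that is consistent with
$c$. Kirkpatrick, Simon and Zilles~\cite{KSZ2019} showed that such a
learner exists iff $M$ has the \emph{no-clash property}, or
\emph{NC-property}:\footnote{The property goes back to work of Kuzmin and
Warmuth~\cite{KW2007} on sample compression.}
\begin{quote}
for any two matched concepts $c \neq c'$, the sample $M(c)$ excludes $c'$
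or the sample $M(c')$ excludes $c$.
\end{quote}

\begin{example}
The second kind of greedy matching in~\cite{S2024} has the PBT-property of
Preference-Based Teaching~\cite{GRSZ2017}: $M(c)$ excludes every concept
that is preferred over $c$. This implies the NC-property, but it can be
very expensive. If $C$ consists of the singletons over $X$ followed by the
empty set, then the cost is $|C|-1$.
\end{example}

It is therefore natural to restrict the greedy rule only as much as the
criterion of Goldman and Mathias requires: an edge is skipped iff its
insertion would destroy the NC-property. We call the outcomes \emph{greedy
NC-matchings}. Can the results of~\cite{S2024} be improved so as to cover
them? We show that they cannot, and we determine what takes the place of
the logarithmic bound. Set
\[ \psi(m) = \sqrt{\ln m \cdot \ln\ln m} \enspace . \]
For vertex-ordered consistency graphs with at most $m$ concepts, we prove
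the following as $m \to \infty$:
\begin{enumerate}
\item
Every greedy NC-matching has cost at most $\exp((\sqrt{2}+o(1))\psi(m))$,
whatever the domain and the orderings are. See Section~\ref{sec:upper}.
\item
This bound is tight, including the constant $\sqrt{2}$. There is a graph on
which the concept-driven procedure causes cost
$\exp((\sqrt{2}-o(1))\psi(m))$ although a $C$-saturating NC-matching of
cost $1$ exists. On the same graph, with the same orderings, the
sample-driven procedure causes cost at most $\sqrt{\ln m}$. Thus uniqueness
fails by a wide margin. See Section~\ref{subsec:subspaces}.
\item
No choice between the two sides restores a polylogarithmic bound. There is
a graph whose greedy NC-matching is unique and has cost at least
$\exp((1-o(1))\psi(m))$. See Section~\ref{subsec:trees}.
\end{enumerate}
We know of no earlier analysis of this rule. Lower bounds for no-clash
teaching, such as those in~\cite{KSZ2019} or the recent bound that is
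quadratic in the VC-dimension~\cite{Q2026}, deal with optimal teachers and
therefore never exceed $\log|C|$. The greedy algorithm studied by Compton,
Pabbaraju and Zhivotovskiy~\cite{CPZ2025} is of a different kind: it builds
a single teaching set, a few examples at a time.

\begin{description}
\item[Conventions:] Domains are finite, $\log$ is the logarithm to base
$2$, and $[k] = \{1,\ldots,k\}$.
\end{description}

\section{Greedy Matchings with the NC-Property} \label{sec:definitions}

Let $G = (C,\cS,E)$ be a vertex-ordered consistency graph, let $M$ be a
matching with the NC-property (an \emph{NC-matching}), and let $c$ be an
unmatched concept. A \emph{rival} of $c$ is a matched concept $c'$ such
that $c$ is consistent with $M(c')$. A sample $S$ is \emph{admissible for
$c$} if it is consistent with $c$ and excludes all rivals of $c$. We note
three facts:
\begin{enumerate}
\item
An admissible sample is unmatched, since $S = M(c')$ would make $c'$ a
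rival that $S$ does not exclude. Hence $S$ is admissible for $c$ iff
inserting $(c,S)$ into $M$ gives an NC-matching.
\item
The full sample $\{(x,c(x)): x \in X\}$ is always admissible for $c$.
\item
A sample that is inadmissible for $c$ remains so when $M$ grows.
\end{enumerate}
The following steps are the counterparts of the L-condition and the
R-condition in~\cite{S2024}.
\begin{description}
\item[Concept Step:]
Match the most preferred unmatched concept with its most preferred
admissible sample.
\item[Sample Step:]
Take the most preferred sample that is admissible for some unmatched
concept, and match it with the most preferred such concept.
\end{description}
A \emph{greedy NC-matching} is a $C$-saturating matching that is obtained
from the empty matching by some sequence of these steps. The
\emph{concept-driven} procedure uses only concept steps, and the
\emph{sample-driven} procedure uses only sample steps. In either kind of
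step, the concept being matched receives an admissible sample of minimum
size. We denote by $f(m)$ the largest cost of a greedy NC-matching in a
vertex-ordered consistency graph with at most $m$ concepts.

Before turning to $f(m)$, we briefly discuss well chosen orderings. In
contrast to the situation in~\cite{S2024}, there need not be any ordering
that yields an optimal matching.

\begin{example}
Let $C = \{00,01,11,10\}$ over $X = \{x_1,x_2\}$. Assigning the single
examples $(x_1,0)$, $(x_2,1)$, $(x_1,1)$, $(x_2,0)$ to these concepts gives
an NC-matching of cost $1$; see~\cite{KSZ2019}. There are four pairs of
concepts that differ in just one point, and an example in $M(c)$ prevents a
clash for only one of these pairs. Thus the sample sizes of any
$C$-saturating NC-matching add up to at least $4$. The first greedy step
assigns the empty sample. Hence every greedy NC-matching has cost $2$.
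\end{example}

\begin{remark}
Every class has an ordering that allows for a $C$-saturating matching with
the PBT-property and of cost at most $\log|C|$ (see~\cite{GRSZ2017,S2023}).
Under this ordering, the concept-driven procedure causes cost at most
$\log|C|$, because the PBT-sample of the current concept is admissible. Our
lower bounds, like the quantity $f(m)$, refer to worst-case orderings.
\end{remark}

\section{An Upper Bound on the Cost} \label{sec:upper}

This section is devoted to the following result:

\begin{theorem} \label{th:upper}
$f(m) \le \exp((\sqrt{2}+o(1))\psi(m))$.
\end{theorem}

Fix a greedy NC-matching $M$ for a class $C$ with $|C| \le m$, along with a
sequence of steps that produces it. Set $q(c) = |M(c)|$, and let $R(c)$ be
the set of rivals of $c$ at the moment when $c$ is matched. For
$K \seq R(c)$, let $\tau_c(K)$ be the size of a smallest sample that is
consistent with $c$ and excludes all members of $K$. Then
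\[
\tau_c(K) \le |K| \ , \quad
\tau_c(K \cup K') \le \tau_c(K)+\tau_c(K') \quad\mbox{and}\quad
\tau_c(R(c)) = q(c) \enspace .
\]
We first show that rivals with small samples are cheap to exclude.

\begin{lemma} \label{lem:halving}
Let $d$ be an integer, let $\eset \neq K \seq R(c)$, and suppose that
$q(c') < d$ for all $c' \in K$. Then some sample of size at most $d$ is
consistent with $c$ and excludes at least half of $K$. Moreover,
$\tau_c(K) \le d(1+\log|K|)$.
\end{lemma}

\begin{proof}
For $c' \in K$, let $S(c')$ consist of $M(c')$ and one example $(x,c(x))$
with $c(x) \neq c'(x)$. This sample is consistent with $c$ and has size at
most $d$. For all $c',c'' \in K$, equal or not, $S(c')$ excludes $c''$ or
$S(c'')$ excludes $c'$. By averaging, one of the samples $S(c')$ excludes
at least half of $K$. We repeat the argument with the remaining members.
After at most $1+\lfloor\log|K|\rfloor$ rounds, none is left.
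\end{proof}

We call concepts $c_1,\ldots,c_r$ \emph{$s$-separated} if there are samples
$Z_1,\ldots,Z_r$ of size at most $s$ such that $c_i$ is consistent with
$Z_i$ and any two of the samples give opposite labels to some point. Any
$t$ distinct concepts are $t$-separated: choose for each pair a point where
the two concepts differ, and put it into both samples. The next lemma finds
$t^2$ separated concepts at only twice this price, unless the bound of
Lemma~\ref{lem:halving} can be made independent of $|K|$.

\begin{lemma} \label{lem:dichotomy}
Let $d \ge 1$ and $t \ge 2$ be integers, let $K \seq R(c)$, and suppose
that $q(c') < d$ for all $c' \in K$. Then $K$ contains $t^2$ concepts that
are $2t$-separated, or
\[ \tau_c(K) \le t + d\left(2+\log(dt^2)\right) \enspace . \]
\end{lemma}

\begin{proof}
We may assume that $K \neq \eset$. We partition $K$ into cells, beginning
with the single cell $K$. As long as there are fewer than $t$ cells and
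some point splits some cell into two parts of size at least $t$, we carry
out such a split.

Suppose that we reach $t$ cells. Each of them has at least $t$ members. The
splits leading to a cell define a sample of size less than $t$ that is
consistent with its members, and the samples of two different cells give
opposite labels to some point. Choose $t$ members from each cell. Since the
members chosen from one cell are $t$-separated, the $t^2$ chosen concepts
are $2t$-separated.

Suppose now that we stop with fewer than $t$ cells, and consider a cell
$K'$. If at least $t$ members of $K'$ disagree with $c$ on some point $x$,
then fewer than $t$ members agree with $c$ on $x$, because no split is
possible. In this case, the single example $(x,c(x))$ leaves fewer than $t$
members of $K'$. Otherwise every example consistent with $c$ excludes fewer
than $t$ members of $K'$, and the first part of Lemma~\ref{lem:halving}
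shows that $|K'| < 2dt$. Altogether, fewer than $t$ examples leave fewer
than $2dt^2$ members of $K$. The second part of Lemma~\ref{lem:halving},
applied to these members (if any), completes the proof.
\end{proof}

We can now show that many concepts resemble a concept with a large sample.

\begin{lemma} \label{lem:growth}
Let $H,t,\Lambda \ge 2$ be integers and set $d_h = Ht\Lambda^h$. Suppose
that
\begin{equation} \label{eq:Lambda}
\Lambda > 3 + \log(d_H t^2) + \frac{1+\log m}{\Lambda} \enspace .
\end{equation}
Let $0 \le h \le H$, let $q(c) \ge d_h$, and let $Z$ be a sample of size at
most $(H-h)t$ that is consistent with $c$. Then at least $t^h$ concepts in
$C$ are consistent with $Z$.
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$, the concept $c$ itself will do. For
$h \ge 1$, let $K$ consist of the members of $R(c)$ that are consistent
with $Z$. Then
\begin{equation} \label{eq:residual}
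d_h \le q(c) \le |Z| + \tau_c(K) \enspace .
\end{equation}
For $h=1$, this gives $|K| \ge \tau_c(K) \ge d_1-(H-1)t \ge t$, as required.
Let now $h \ge 2$, and partition $K$ into
\begin{align*}
K_1 &= \{c' \in K: q(c') \ge d_{h-1}\} \enspace , \\
K_2 &= \{c' \in K: d_{h-2} \le q(c') < d_{h-1}\} \enspace , \\
K_3 &= \{c' \in K: q(c') < d_{h-2}\} \enspace .
\end{align*}
Suppose that, for $k=1$ or $k=2$, the set $K_k$ contains $t^k$ concepts
$c_i$ that are $kt$-separated, say by samples $Z_i$. The induction
hypothesis for $h-k$ applies to $c_i$ and $Z \cup Z_i$. It yields $t^k$
pairwise disjoint sets, each consisting of at least $t^{h-k}$ concepts
consistent with $Z$, and we are done.

Otherwise $\tau_c(K_1) \le |K_1| < t$, and the second alternative of
Lemma~\ref{lem:dichotomy} holds for $K_2$. We bound $\tau_c(K_3)$ by
Lemma~\ref{lem:halving} and obtain from~(\ref{eq:residual}) that
\[
d_h \le (H-2)t + 2t + d_{h-1}\left(2+\log(d_{h-1}t^2)\right)
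+ d_{h-2}(1+\log m) \enspace .
\]
Since $Ht \le d_{h-1}$, division by $d_{h-1}$
contradicts~(\ref{eq:Lambda}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For large $m$, set
\[
\Lambda = \left\lceil \sqrt{\ln m} \cdot \ln\ln m \right\rceil \ , \quad
H = \left\lfloor \sqrt{\ln m/\ln\Lambda} \right\rfloor + 1
\quad\mbox{and}\quad t = \Lambda^H \enspace .
\]
Then $\ln\Lambda = (1/2+o(1))\ln\ln m$, so that
\[ \ln d_H = \ln H + 2H\ln\Lambda = (\sqrt{2}+o(1))\psi(m) \enspace . \]
The right-hand side of~(\ref{eq:Lambda}) is $O(\psi(m)) = o(\Lambda)$.
Hence~(\ref{eq:Lambda}) holds. If some concept satisfied $q(c) \ge d_H$,
then Lemma~\ref{lem:growth} with $h=H$ and $Z = \eset$ would give
$|C| \ge t^H = \Lambda^{H^2} > m$. Thus the cost of $M$ is less than $d_H$.
\end{proof}

\section{Lower Bounds on the Cost} \label{sec:lower}

In Section~\ref{subsec:trees}, the concepts are the nodes of a tree, and
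the sample size grows by a large factor from each layer to the next one. In
Section~\ref{subsec:subspaces}, we replace the tree by a lattice of
subspaces. There a concept serves as a rival of many others, which makes
the class small enough to meet the bound of Theorem~\ref{th:upper}.

In both cases, we specify a set of objects, the labels they give to the
points, and for each object $v$ a sample $T(v)$ consistent with $v$. We
then check that, of any two objects, one is excluded by the sample of the
other. This shows at the same time that the objects are distinct concepts
and that $T$ is an NC-matching.

The growth from layer to layer comes from tournaments without small
dominating sets. Their existence is due to Erd\H{o}s~\cite{E1963}. Random
tournaments were brought into no-clash teaching by Simon~\cite{S2023}, who
used them to separate it from recursive teaching by a logarithmic factor.

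\begin{lemma}[\cite{E1963}] \label{lem:tournament}
For every sufficiently large $k$, there are a set $A$ of size $4^k$ and
sets $\Gamma(a) \seq A$, $a \in A$, with the following properties:
\begin{enumerate}
\item For all $a,b \in A$, we have $b \in \Gamma(a)$ or $a \in \Gamma(b)$.
In particular, $a \in \Gamma(a)$.
\item No $k$ of the sets $\Gamma(a)$ cover $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma(a)$ consist of $a$ and its out-neighbors in a uniformly random
tournament on $A$. The second property fails with probability at most
$4^{k^2}(1-2^{-k})^{4^k-k}$, which tends to $0$.
\end{proof}

\subsection{A Bound for All Greedy Procedures} \label{subsec:trees}

\begin{theorem} \label{th:tree}
For every $\varepsilon>0$ and all sufficiently large $m$, there is a
vertex-ordered consistency graph with at most $m$ concepts whose greedy
NC-matching is unique and has cost at least $\exp((1-\varepsilon)\psi(m))$.
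\end{theorem}

\begin{proof}
Let $H$ be large and apply Lemma~\ref{lem:tournament} with $k=H$. Let
$\Gamma(a_1),\ldots,\Gamma(a_\kappa)$ be a cover of $A$ by as few of the
sets $\Gamma(a)$ as possible. By averaging, at least half of any subset of
$A$ lies in a single set $\Gamma(a)$. Hence $H < \kappa \le 2H+1$.

For $g \ge 0$, call a subset of $[\kappa^g] \times A$ \emph{thin} if it is
contained in a set of the form $\{i\} \times \Gamma(a)$. Covering
$[\kappa^g] \times A$ requires $\kappa^{g+1}$ thin sets. Let $Q_{g,s}$,
$s \in [\kappa^{g+1}]$, be a list of the sets $\{i\} \times \Gamma(a_r)$
with $i \in [\kappa^g]$ and $r \in [\kappa]$. They form such a cover. For
$s > \kappa^{g+1}$, set $Q_{g,s} = \eset$.

\medskip\noindent
{\bf The class.}
We build a tree whose root has height $H$. A node of height $h$ has, for
each $g = 0,\ldots,h-1$, a \emph{$g$-group} of children of height $g$,
indexed by $[\kappa^g] \times A$.\footnote{Giving a node children of all
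smaller heights is a familiar device from first-fit coloring of trees;
see~\cite{GL1988}.} The concepts are the all-ones concept $c_0$ and the
nodes other than the root. Let $v$ be such a node, with height $h$, index
$(i,a)$ and parent $u$. For each $s \in [\kappa^h]$, the domain contains a
point $x_{v,s}$. This point is labeled $1$ by all nodes outside the subtree
of $u$, and by all nodes in the subtrees of
\begin{itemize}
\item the children of $u$ or of $v$ that have a height $g<h$ and an index
in $Q_{g,s}$,
\item the children of $u$, other than $v$, that have height $h$ and an
index in $\{s\} \times \Gamma(a)$.
\end{itemize}
The remaining nodes, among them $u$ and $v$, label it $0$. We set
\[
T(c_0) = \eset \quad\mbox{and}\quad
T(v) = \{(x_{v,s},0): s \in [\kappa^h]\} \enspace .
\]

\noindent
{\bf $T$ has the NC-property.}
The sample $T(v)$ excludes $c_0$ and every node outside the subtree of the
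parent of $v$. If each of two distinct nodes lies in the subtree of the
other's parent, then they are siblings or one is the parent of the other.
By the first item above, $T(v)$ excludes all children of $v$ and all
siblings of smaller height. For siblings of equal height with indices
$(i,a)$ and $(i',b)$, we may assume that $b \in \Gamma(a)$. Then the second
item, with $s=i'$, shows that the sample of the first sibling excludes the
second one.

\begin{description}
\item[Claim:]
Let $u$ be a non-root node of height greater than $g$. For every point, the
members of the $g$-group of $u$ that disagree with $u$ on this point have a
thin set of indices.
\end{description}
Consider a point $x_{v,s}$. If $v=u$, the set in question is $Q_{g,s}$. If
$v$ is a child of $u$ of height $h$, the set is $Q_{g,s}$ for $g<h$, a
subset of some $\{s\} \times \Gamma(a)$ for $g=h$, and empty for $g>h$. If
$v$ is a more distant descendant of $u$, then $u$ and all its children,
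except possibly the parent of $v$, give the label $1$. The set then has at
most one element and is thin. Finally, if $v$ is not in the subtree of $u$,
then all nodes of this subtree give the same label. This proves the claim.

\medskip\noindent
{\bf The greedy steps.}
Order the concepts as $c_0,c_1,c_2,\ldots$, where $c_1,c_2,\ldots$ have
non-decreasing heights. Among samples of equal size, put those of the form
$T(c_i)$ first, in the order of $i$. Either kind of step begins by matching
$c_0$ with $\eset$. Suppose that exactly $c_0,\ldots,c_{i-1}$ have been
matched, as prescribed by $T$, and let $h$ be the height of $c_i$.

Every sample that is admissible for an unmatched node $u$ now has size at
least $\kappa^h$. For $h=0$, this holds because $c_0$ is a rival of $u$.
For $h \ge 1$, the node $u$ has height at least $h$, all members of its
$(h-1)$-group are rivals, and the claim applies. The samples of size
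$\kappa^h$ that precede $T(c_i)$ are already matched, and $T(c_i)$ is
admissible for $c_i$. Thus either kind of step inserts $(c_i,T(c_i))$. It
follows that $T$ is the only greedy NC-matching. Its cost is
$\kappa^{H-1} \ge H^{H-1}$.

\medskip\noindent
{\bf The size of the class.}
The number $n_h$ of nodes in a subtree of height $h$ satisfies $n_0=1$ and
$n_{h+1} = (1+\kappa^h|A|)n_h$. Therefore
\[
\ln|C| = \ln n_H \le H\ln(2|A|) + \binom{H}{2}\ln\kappa
= \left(\frac{1}{2}+o(1)\right)H^2\ln H \enspace .
\]
We may assume that $\varepsilon<1$, and we choose
$H = \lfloor (2-\varepsilon)\sqrt{\ln m/\ln\ln m} \rfloor$. For large $m$,
we get $|C| \le m$ and $(H-1)\ln H \ge (1-\varepsilon)\psi(m)$.
\end{proof}

\subsection{A Tight Bound} \label{subsec:subspaces}

\begin{theorem} \label{th:subspaces}
For every $\varepsilon>0$ and all sufficiently large $m$, there is a
vertex-ordered consistency graph $G = (C,\cS,E)$ with $|C| \le m$ such that
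the following hold:
\begin{enumerate}
\item The concept-driven procedure causes cost at least
$\exp((\sqrt{2}-\varepsilon)\psi(m))$.
\item The sample-driven procedure causes cost at most $\sqrt{\ln m}$.
\item $G$ has a $C$-saturating NC-matching of cost $1$. This matching has
the PBT-property with respect to another ordering of $C$.
\end{enumerate}
\end{theorem}

The proof needs some preparation. Let $n$ be large, let $\lambda$ be the
power of $2$ with $n \le \lambda < 2n$, and consider the subspaces of
$\mathbb{F}_\lambda^n$. An \emph{extension} of a $j$-dimensional subspace
$w$ is a $(j+1)$-dimensional subspace that contains $w$. There are
$N_j = (\lambda^{n-j}-1)/(\lambda-1)$ of them. Set
\[
p = \frac{1}{32\lambda} \ , \quad B_j = 8^j\lambda^4
\quad\mbox{and}\quad r_j = \frac{pB_j}{2} \enspace ,
\]
so that $r_1 = \lambda^3/8$ and $r_{j+1} = 8r_j$. Let $J$ be the smallest
$j$ with $N_j < 2B_j$. Then $J<n$, and
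$\lambda^{n-J-1} \le N_J < 2 \cdot 8^n\lambda^4$ shows that $J = (1-o(1))n$.

For each subspace $w$ of dimension $j \in [J]$, we fix a partition of its
extensions into $D_j$ \emph{blocks}, each of size at most $2B_j$. For $j=J$,
we take $D_J=1$. For $j<J$, we take $D_j = \lfloor N_j/B_j \rfloor \ge 2$
and make each block of size at least $B_j$.

Only some of the subspaces, called \emph{selected}, will give rise to
concepts. For a block $I$ of $w$, we define
\[
\Sigma(w,I) = \{w': \mbox{$w'$ is selected, $\dim w' = \dim w$ and
$w+w' \in I$}\} \enspace .
\]
Every member of $\Sigma(w,I)$ meets $w$ in a hyperplane of $w$. We will use
one point per block $I$ to tell $w$ apart from the members of $I$ and of
$\Sigma(w,I)$. The purpose of the selection is to keep this point from
being too useful for other concepts.

\begin{lemma} \label{lem:selection}
For sufficiently large $n$, the subspaces can be selected so that some
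subspace of dimension $1$ is selected and the following hold for every
subspace $w$ of dimension $j \in [J]$ and every block $I$ of $w$:
\begin{enumerate}
\item[(a)] If $j<J$, then $I$ has at least $r_j$ selected members.
\item[(b)] Every hyperplane of $w$ lies in at most $8\lambda r_j$ members
of $\Sigma(w,I)$.
\item[(c)] If $y$ is a subspace with $\dim y \ge j$ and
$\dim(y \cap w) = j-1$, then at most $r_j$ selected extensions of $y$ are
of the form $y+w'$ with $w' \in \Sigma(w,I) \cup \{w\}$.
\item[(d)] If $y$ is a subspace with $y \supsetneq w$, then at most
$r_{j+1}$ selected extensions of $y$ are of the form $y+W$ with $W \in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Select each subspace independently with probability $p$. By the Chernoff
bounds, a binomial variable of mean at least $\mu$ falls below $\mu/2$ with
probability at most $e^{-\mu/8}$. A binomial variable of mean at most $\mu$
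exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

For (a), we use $\mu = pB_j = 2r_j$. For (d), there are at most $2B_j$
candidates, and we use $\mu = 4r_j$. For (b), fix a hyperplane $u$ of $w$.
Each $W \in I$ has exactly $\lambda$ hyperplanes that contain $u$ and
differ from $w$. Thus there are at most $2\lambda B_j$ candidates, and we
use $\mu = 4\lambda r_j$.

For (c), condition on any selection in dimension $j$ that satisfies (b),
and set $u = y \cap w$. Let $Y = y+w'$ be an extension of the stated form.
If $Y \supseteq w$, then $Y = y+w$. Otherwise $Y \cap w = u$. In this case,
the hyperplane $w' \cap w$ of $w$ equals $u$, so that $u \seq w'$. By (b),
there are at most $8\lambda r_j$ candidates besides $y+w$. They have
dimension greater than $j$ and are thus still selected independently with
probability $p$. We use $\mu = 8\lambda r_j p = r_j/4$ and note that
$2\mu+1 \le r_j$.

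In all cases, $\mu \ge r_1/4 = \lambda^3/32$. There are at most
$\lambda^{n^2}$ subspaces and hence at most $4\lambda^{3n^2}$ conditions.
The overall failure probability is at most
$4\lambda^{3n^2}e^{-\lambda^3/256} + (1-p)^{N_0}$, which tends to $0$.
\end{proof}

We fix such a selection and take $A$ and $\Gamma$ from
Lemma~\ref{lem:tournament} with $k = 72\lambda$. The class $C$ consists of
a concept $c_0$ and of all \emph{pairs} $(y,\beta)$, where $y$ is a
selected subspace of some dimension $i \in [J]$ and $\beta \in A^i$ is a
word of length $i$. We call $i$ the \emph{level} of the pair. For $i<J$,
the \emph{children} of $(y,\beta)$ are the pairs $(Y,\beta b)$ such that
$Y$ is a selected extension of $y$ and $b \in A$. The children with the
same $Y$ form the \emph{cluster} of $Y$.

Let $v = (w,\alpha a)$ be a pair of level $j$, where $\alpha \in A^{j-1}$
and $a \in A$. We say that a pair $(y,\beta)$ is
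\begin{itemize}
\item \emph{above} $v$ if $y \supseteq w$ and $\alpha a$ is a prefix of
$\beta$ (so that $v$ is above itself),
\item \emph{near} $v$ if $\dim(y \cap w) \ge j-1$ and $\alpha$ is a prefix
of $\beta$.
\end{itemize}
The pair $v$ contributes the following points to the domain.
\begin{description}
\item[The point $z_v$:]
It is labeled $1$ by the pairs above $v$. All other concepts, including
$c_0$, label it $0$.
\item[A point $x_{v,I}$ for each block $I$ of $w$:]
It is labeled $1$ by $c_0$ and by all pairs that are not near $v$. A pair
$(y,\beta)$ near $v$ labels it $1$ iff its level is at least $j$, the
$j$-th letter $\beta_j$ of $\beta$ belongs to $\Gamma(a)$, and at least one
of the following conditions holds:
\begin{enumerate}
\item[(i)] $y$ contains a member of $\Sigma(w,I)$;
\item[(ii)] $y$ contains a member of $I$;
\item[(iii)] $y$ contains $w$, and $\beta_j \neq a$.
\end{enumerate}
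\end{description}
We set $T(c_0) = Z(c_0) = \eset$ and
\[
T(v) = \{(x_{v,I},0): \mbox{$I$ is a block of $w$}\} \ , \quad
Z(v) = \{(z_v,1)\} \enspace .
\]
The sample $T(v)$ has size $D_j$. It is consistent with $v$ and with every
pair of which $v$ is a child. By (ii), it excludes all children of $v$.

\begin{lemma} \label{lem:nc}
$T$ has the NC-property.
\end{lemma}

\begin{proof}
For every pair $v$, the sample $T(v)$ excludes $c_0$ and all pairs that are
not near $v$. It remains to consider two distinct pairs $v = (w,\alpha a)$
and $v' = (y,\beta)$, each of which is near the other. Let their levels be
$j$ and $i$, respectively, where $i \ge j$. From
$j \ge \dim(y \cap w) \ge i-1$, we get $i \le j+1$.

If $i=j+1$, then $w \seq y$ and $\alpha a$ consists of the first $j$
letters of $\beta$. Thus $v'$ is a child of $v$, and $T(v)$ excludes it. If
$i=j$, then $\beta = \alpha b$, and we may assume by symmetry that
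$b \in \Gamma(a)$. For $y=w$, we have $b \neq a$, and $T(v)$ excludes $v'$
by (iii). For $y \neq w$, the subspace $w+y$ lies in some block $I$ of $w$.
Then $y \in \Sigma(w,I)$, and $T(v)$ excludes $v'$ by (i).
\end{proof}

The next lemma is the main step. It says that no combination of points
excludes the children of a pair more cheaply than the pair's own points do.

\begin{lemma} \label{lem:minimal}
Let $c = (y,\beta)$ be a pair of level $i<J$. Every sample that is
consistent with $c$ and excludes all children of $c$ has size at least
$D_i$.
\end{lemma}

\begin{proof}
For each block of $y$, distribute a total weight of $1$ evenly among its
selected members. This gives each selected extension $Y$ of $y$ a weight
$\omega(Y)$. We have $\sum_Y \omega(Y) = D_i$, and $\omega(Y) \le 1/r_i$ by
Lemma~\ref{lem:selection}(a).

For a point $x$, let $A(x,Y)$ be the set of all $b \in A$ such that
$(Y,\beta b)$ disagrees with $c$ on $x$. We say that $x$ \emph{touches} the
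cluster of $Y$ if $A(x,Y) \neq \eset$. Define
\[
\rho(x,Y) = \begin{cases}
0 & \mbox{if $A(x,Y) = \eset$,} \\
1/k & \mbox{if $\eset \neq A(x,Y) \seq \Gamma(a)$ for some $a \in A$,} \\
1 & \mbox{otherwise,}
\end{cases}
\]
and call $\sum_Y \omega(Y)\rho(x,Y)$ the \emph{load} of $x$. Let $x$ range
over the points of a sample as in the lemma. For each $Y$, the sets
$A(x,Y)$ cover $A$, so that $\sum_x \rho(x,Y) \ge 1$ by
Lemma~\ref{lem:tournament}. Hence the loads of these points add up to at
least $D_i$. It suffices to prove that every point has load at most $1$.
This holds in particular for a point that touches at most $r_i$ clusters.

Let $v = (w,\alpha a)$ be a pair of level $j$, and consider first the point
$z_v$. If $w \seq y$, then a child of $c$ is above $v$ iff $c$ is, and no
cluster is touched. Otherwise $c$ is not above $v$, and only the cluster of
$y+w$ can be touched. Consider now a point $x = x_{v,I}$.
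\begin{description}
\item[Case 1:] $c$ is not near $v$. \\
Then $c(x)=1$, and a child $(Y,\beta b)$ that disagrees with $c$ must be
near $v$. Suppose that there is such a child. If $\dim(y \cap w) \ge j-1$,
then $i \ge j-1$, so that $\alpha$ is a prefix of $\beta$ and $c$ is near
$v$, a contradiction. Hence $\dim(y \cap w) = j-2$ and
$\dim(Y \cap w) = j-1$. It follows that $Y = y+(Y \cap w)$ lies between $y$
and the subspace $y+w$ of dimension $i+2$. Thus at most $\lambda+1 \le r_i$
clusters are touched.
\item[Case 2:] $c$ is near $v$ and $i=j-1$. \\
Then $y$ is a hyperplane of $w$, $\beta=\alpha$ and $c(x)=0$. A child
$(Y,\alpha b)$ is near $v$ too. It gives the label $1$ only if
$b \in \Gamma(a)$ and $Y \in \Sigma(w,I) \cup \{w\}$. By
Lemma~\ref{lem:selection}(b), the load of $x$ is at most
\[
\frac{8\lambda r_j+1}{k\,r_{j-1}} \le \frac{9\lambda r_j}{k\,r_{j-1}}
= \frac{72\lambda}{k} = 1 \enspace .
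\]
\item[Case 3:] $c$ is near $v$ and $i \ge j$. \\
All children of $c$ are near $v$ and have the same $j$-th letter as $c$.
Moreover, each of the conditions (i)--(iii) passes from $c$ to its
children. If the cluster of $Y$ is touched, then one of these conditions
therefore holds for $Y$ but not for $y$. Hence $Y = y+\sigma$ for some
$\sigma \in \Sigma(w,I) \cup I \cup \{w\}$.

Suppose first that $w \not\seq y$, so that $\dim(y \cap w) = j-1$. If
$\sigma \in I$, then $Y \supseteq w$ and thus $Y = y+w$. Consequently
Lemma~\ref{lem:selection}(c) accounts for all touched clusters, and there
are at most $r_j \le r_i$ of them.

Suppose now that $w \seq y$. Then $\sigma \neq w$, and $Y = y+W$ for
$W = w+\sigma \in I$. If $y \neq w$, then $i \ge j+1$, and at most
$r_{j+1} \le r_i$ clusters are touched by Lemma~\ref{lem:selection}(d). If
$y=w$, then $Y$ belongs to the block $I$ of $y$, whose total weight is $1$.
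\end{description}
A pair near $v$ has level at least $j-1$, so these cases are exhaustive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:subspaces}]
We order $C$ by putting $c_0$ first and then listing the pairs by
non-increasing level. Among samples of equal size, those of the form $T(v)$
come first, in the order of $v$. Among samples of size $1$, they are
followed by the samples $Z(v)$, again in the order of $v$. The remaining
ties are broken arbitrarily. Both procedures begin by matching $c_0$ with
$\eset$.

\medskip\noindent
{\bf The concept-driven procedure.}
Suppose that the concepts preceding a pair $v$ of level $j$ have been
matched as prescribed by $T$. Every admissible sample for $v$ has size at
least $D_j$. For $j=J$, this holds because $c_0$ is a rival of $v$. For
$j<J$, all children of $v$ are rivals, and Lemma~\ref{lem:minimal} applies.
The sample $T(v)$ is admissible by Lemma~\ref{lem:nc}, and the samples of
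size $D_j$ that precede it are already matched. Hence $v$ receives $T(v)$.
The procedure thus returns $T$, whose cost is at least
\[
D_1 \ge \left\lfloor \frac{\lambda^{n-2}}{8\lambda^4} \right\rfloor
\ge \lambda^{n-7} \ge n^{n-7} \enspace .
\]

\noindent
{\bf The sample-driven procedure.}
Since admissibility is never regained, this procedure amounts to a single
pass through the list of samples. The samples $T(v)$ of size $1$ are those
with $v$ of level $J$. Each of them goes to $v$, which is the most
preferred unmatched concept at that moment. From then on, by
Lemma~\ref{lem:minimal}, no sample of size $1$ is admissible for a pair of
level $J-1$.

The samples $Z(v)$ come next. We show by induction along the ordering that
$Z(v)$ goes to $v$ if $v$ has level at most $J-2$, and that it stays
unmatched otherwise. Any concept $v' \neq v$ consistent with $Z(v)$ is a
pair above $v$ and has a higher level. Thus $v'$ is already matched or has
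level $J-1$, and it cannot receive $Z(v)$. For the same reasons, $v$ cannot
receive $Z(v)$ if its level is $J$ or $J-1$. Let the level of $v$ be at
most $J-2$. Then $v$ is not near any pair of level $J$, and it is not above
any pair of a level higher than its own. So no matched pair above $v$ is a
rival of $v$, and $Z(v)$ is admissible for $v$.

Only the pairs $v$ of level $J-1$ are left. The concepts consistent with
$Z(v)$ are $v$ and its children, and $T(v)$ excludes the latter. Hence
$T(v) \cup Z(v)$ is admissible as long as $v$ is unmatched. Since
$N_{J-1} = \lambda N_J+1 \le 2\lambda B_J = 16\lambda B_{J-1}$, the cost is
at most $D_{J-1}+1 \le 16\lambda+1 \le 32n$.

\medskip\noindent
{\bf A matching of cost $1$.}
Put $c_0$ first and then list the pairs by non-decreasing level. With
respect to this ordering, every concept $c$ is the most preferred concept
consistent with $Z(c)$. Thus $Z$ is a matching with the PBT-property, and
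hence with the NC-property.

\medskip\noindent
{\bf The size of the class.}
The number of $j$-dimensional subspaces of $\mathbb{F}_\lambda^n$ is at
most $4\lambda^{j(n-j)} \le 4\lambda^{n^2/4}$. Therefore
\[
\ln|C| \le \ln\left(1+4n\lambda^{n^2/4} \cdot 4^{72\lambda n}\right)
= \left(\frac{1}{4}+o(1)\right)n^2\ln n \enspace .
\]
We may assume that $\varepsilon<1$, and we choose
$n = \lfloor (\sqrt{8}-\varepsilon)\sqrt{\ln m/\ln\ln m} \rfloor$. Then
$\ln n = (1/2+o(1))\ln\ln m$. For large $m$, we get $|C| \le m$,
$(n-7)\ln n \ge (\sqrt{2}-\varepsilon)\psi(m)$ and $32n \le \sqrt{\ln m}$.
\end{proof}

\noindent
Theorems~\ref{th:upper} and~\ref{th:subspaces} together determine the
growth of the worst-case cost:

\begin{corollary}
$f(m) = \exp\left((\sqrt{2}+o(1))\sqrt{\ln m \cdot \ln\ln m}\right)$. The
same formula holds for the worst-case cost of the concept-driven procedure
alone.
\end{corollary}

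\begin{remark}
The class in Theorem~\ref{th:subspaces} has at least as many points as
concepts. Its ordinary greedy matching in the sense of~\cite{S2024}
therefore has cost $1$ under all orderings. So does its best NC-matching.
The large cost appears only when greediness and the NC-property are
demanded together.
\end{remark}

\begin{remark}
For the sample-driven procedure alone, Theorems~\ref{th:upper}
and~\ref{th:tree} give a worst-case cost of $\exp(\Theta(\psi(m)))$. Here
our bounds on the constant in the exponent are $1$ and $\sqrt{2}$, and we
have not closed this gap.
\end{remark}

\end{document}
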